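# THE PRICE OF CERTIFYING NEURAL NETWORKS ONE LAYER AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Layerwise Lipschitz certificates bound each layer between Euclidean metrics and chain the bounds. They are usually tightened with richer multipliers or finer models of the activations. We show that a polynomial loss survives both improvements, even if the network may be replaced by any other of polynomial size. For every $\tau\in(0,1/8)$ and infinitely many dimensions $n$, we construct a synthetic two-class task on which a polynomial-size 1-Lipschitz ReLU network has constant margin with high probability. Now take any chain of one-hidden-layer ReLU blocks, certified by the product of their *exact* global Euclidean Lipschitz constants. Unless it has $n^{\Omega(\log n)}$ neurons, its certified accuracy at radius $r$ is at most $1/2+O(n^{-\tau}/r)$. For layerwise vertex certificates, which dominate LipSDP and are NP-hard to optimize, the same bound holds at every width unless the depth is $n^{\Omega(\log n)}$. A corresponding bound on the mean margin holds for equilibrium models with a concave full-block multiplier, unless its normalized magnitude is $n^{\Omega(\log n)}$. No complexity assumption is used. The proof shows that a 1-Lipschitz block can barely increase the error of predicting the hidden state by a low-degree function of a noisy input.

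## 1 INTRODUCTION

A global Lipschitz bound turns the margin of a classifier into a robustness guarantee. Most such bounds are assembled layer by layer. Spectral normalization fixes a Euclidean metric on each hidden space, while LipSDP (Fazlyab et al., 2019) in effect optimizes these metrics. Residual and sandwich architectures make each layer nonexpansive by design (Araujo et al., 2023; Wang & Manchester, 2023).

Anonymous (2027) measure what such certificates lose. Their reference value optimizes a quadratic storage on every layer, subject to all vertices of the slope box. It is NP-hard to compute and bounds every level of their multiplier hierarchy from below. On their small feedforward networks, diagonal multipliers cost less than 5%, while treating slopes as independent can cost more than 72%. They suggest realizable slopes as one route to stronger certificates.

Those measurements concern fixed weights, but a designer may also change the network. With unlimited size this removes every loss, because spectrally normalized ReLU networks approximate all 1-Lipschitz maps on compact sets (Goujon, 2026). This leaves a quantitative question: *if a small network is robust, is there another small network whose robustness can be proved one layer at a time?*

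The answer is no, even if each layer is analyzed perfectly. We call a certificate *layer-exact* if it uses the true Lipschitz constant of each layer, over that layer's whole input space, between freely chosen Euclidean metrics. Such a certificate involves no multiplier and no slope abstraction, and it sees the biases.

Table 1: What a constant certified radius costs on our task.

| certificate | quantity that must be $n^{\Omega(\log n)}$ | scope |
|---|---|---|
| Layer-exact | number of neurons | ReLU; arbitrary real weights |
| Layerwise vertex, block or diagonal | depth | any width; slope-restricted activations |
| Static full-block | normalized multiplier magnitude | equilibrium models; concave multiplier; mean margin only |

**Contributions and significance.**

- *A separation* (§4). A polynomial-size ReLU network has gain at most one, yet every ReLU approximation of it with at most $n^{c\log n}$ neurons has layer-exact gain $\Omega(n^{\tau})$. Here $\tau<1/8$ is arbitrary and $c>0$ depends on $\tau$ (Theorem 2, Corollary 3). No better global test for a single layer can remove this loss.
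- *A method that needs no convex relaxation* (§5). The proof uses only that a block has one hidden layer and is nonexpansive. It never examines how nonexpansiveness was established. Its main ingredient is a pseudorandomness theorem for superposed codewords (Theorem 7).
- *Equilibrium models* (§6). The method also handles one concave multiplier coupling all neurons, under a quasi-polynomial bound on its magnitude (Theorem 8).

## 2 RELATED WORK

**Expressivity of certified networks.** Anil et al. (2019) identified limits of norm-constrained ReLU networks, and Zhang et al. (2022) proved limits in the $\ell_\infty$ setting. Euclidean universality was established by Goujon (2026); see also Murari et al. (2026). Goujon's theorem controls neither width nor depth. Corollary 3 shows that superpolynomial depth can be necessary there, even when the target is a small network. A recent preprint (arXiv:2612.49038) obtains depth bounds for near-optimal radii by following angles between differences of inputs. Kuang et al. (2026) argue that architecture and training can remove the looseness of product bounds. Our theorem limits this approach in the worst case.

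**Lower bounds for restricted proofs.** Size lower bounds are known for semidefinite formulations (Lee et al., 2015; Kothari & Lin, 2026), including proofs through bounded independence and noise (arXiv:2612.35578). They concern small convex descriptions, which a layer-exact certificate need not have. Our statement is closer in spirit to the gap between monotone and general circuits (Tardos, 1988): a function has a property, but building it from parts with that property is expensive.

**Codes and pseudorandomness.** Degwekar et al. (2019) use codes to make robust learning hard. Holmgren & Wein (2021) and Buhai et al. (2025) use Reed–Solomon codes to defeat low-degree tests. Our task is an instance of reconstruction from mixed data (Ar et al., 1998). The error we track is a low-degree mean squared error in the sense of Schramm & Wein (2022).

Three known ideas enter Theorem 7. Replacing small summands one at a time comes from generators for Gaussian polynomial threshold functions (Kane, 2014; Kelley & Meka, 2022). Grouping terms by their first few variables comes from Forbes & Kelley (2018), following Haramaty et al. (2018). Squaring to lower the degree of a phase is used by Viola (2009) and Chattopadhyay et al. (2019).

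## 3 PRELIMINARIES AND PROBLEM STATEMENT

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $|u|_P^2=u^\top Pu$. For a random vector, $\|h\|=(\mathbb E|h|^2)^{1/2}$ and $\operatorname{sd}(h)=\|h-\mathbb Eh\|$. A 1-Lipschitz map cannot increase $\operatorname{sd}$. Asymptotic constants may depend on $\tau$. Full proofs are in Apps. A–D.

**Layerwise certificates.** Consider a network $x_0=x$, $x_{\ell+1}=\phi_\ell(W_\ell x_\ell+b_\ell)$, with scalar output $F(x)=W_Hx_H+b_H$. A *layer-exact certificate* of gain $\gamma>0$ consists of matrices $P_\ell\succeq0$ with $P_0=\gamma^2I$, $W_H^\top W_H\preceq P_H$, and

$$|\phi_\ell(W_\ell u+b_\ell)-\phi_\ell(W_\ell\tilde u+b_\ell)|_{P_{\ell+1}}\le|u-\tilde u|_{P_\ell}\qquad\text{for all }u,\tilde u\text{ and }\ell<H.\tag{1}$$

A *vertex certificate* (Anonymous, 2027) replaces (1) by the stronger condition

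$$(KW_\ell)^\top P_{\ell+1}(KW_\ell)\preceq P_\ell\qquad\text{at every vertex }K\text{ of the layer's slope box}.\tag{2}$$

Let $\gamma_{\rm ex}$ and $\gamma_{\rm vx}$ be the infima of the certified gains. Layerwise diagonal and block multipliers imply (2), so

$$\gamma_{\rm true}\le\gamma_{\rm ex}\le\gamma_{\rm vx}\le\gamma_{\rm diag}.$$

LipSDP-Neuron is included because its block-tridiagonal inequality splits into layerwise inequalities.

**A common form.** A *block* is a map between Euclidean spaces of the form

$$G(h)=Ah+B\psi(Ch)+b,$$

where $\psi$ applies a 1-Lipschitz function $\psi_j$ to coordinate $j$. The $\psi_j$ may differ and absorb the biases. The *nonlinear size* of the block is

$$\kappa(G)=\max\{\|BSC\|_2:\ S\text{ diagonal with entries }\pm1\}.$$

A *certified chain* of gain $\gamma>0$ is a scalar function $F=\gamma\,G_H\circ\cdots\circ G_1$ whose blocks are 1-Lipschitz on their whole input spaces. Its nonlinear size is $\sum_\ell\kappa(G_\ell)$. Blocks with other positive Lipschitz constants can be rescaled into this form, and $\gamma$ is then the product of those constants.

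**Lemma 1 (Nonlinear size).** *(i) A 1-Lipschitz block with $m$ ReLU neurons and any linear skip connection can be written with $\kappa\le m$. (ii) A ReLU network with $m$ neurons and a layer-exact certificate is a certified chain of the same gain and nonlinear size at most $m$. (iii) A network with $H$ hidden layers and a vertex certificate is a certified chain of the same gain and nonlinear size at most $H$.*

Spectrally normalized and MaxMin layers have $\kappa\le1$ at any width. The map $h\mapsto(\cos h,\sin h)$ of Kuang et al. (2026) is a 1-Lipschitz block with $\kappa=\sqrt2$.

**Problem statement.** A certificate of gain $\gamma$ guarantees a label $y\in\{\pm1\}$ on the open ball of radius $r$ around $x$ when $yF(x)\ge\gamma r$. The probability of this event is the *certified accuracy*. We compare what small certified chains achieve with what small networks achieve using their true gain.

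## 4 THE SEPARATION

**Theorem 2 (Layer-exact certificates lose a polynomial factor).** *For every $\tau\in(0,1/8)$ there is $c>0$ with the following property. For every sufficiently large power $n$ of four, there is a distribution of $(x,y)\in[0,1]^n\times\{\pm1\}$, with balanced labels and $\mathbb E|x|^2\le3$, such that:*

*(i) Some ReLU network $f$ with $n^{O(1)}$ neurons is 1-Lipschitz on $\mathbb R^n$ and satisfies $yf(x)\ge1/48$ with probability at least $1-1/n$.*

*(ii) Every certified chain $F$ of gain $\gamma$ and nonlinear size at most $n^{c\log n}$ satisfies, for all $r>0$,*

$$\mathbb E[yF(x)]\le3\gamma n^{-\tau},\qquad\Pr[yF(x)\ge\gamma r]\le\frac12+\frac{3n^{-\tau}}{2r}.$$

**Corollary 3 (Changing the network does not remove the price).** *In this setting, let $F$ be a feedforward network with $\mathbb E|F(x)-f(x)|\le1/100$.*

*(i) If $F$ is a ReLU network with at most $n^{c\log n}$ neurons, then $\gamma_{\rm ex}\ge n^\tau/300$.*

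*(ii) If $F$ has at most $n^{c\log n}$ hidden layers, of any width and with slope-restricted activations, then $\gamma_{\rm vx}\ge n^\tau/300$.*

### 4.1 The task

Write $n=q^2$, where $q$ is a power of two, and set

$$\varepsilon=\tfrac18-\tau,\qquad L=\lfloor q^{1/2}\rfloor,\qquad d=\lceil q^{1/2-3\varepsilon}\rceil,\qquad D=2d,\qquad t=n^{-2\tau}=q^{4\varepsilon-1/2}.\tag{3}$$

A *codeword* is the table of values of a polynomial of degree less than $D$ over $\mathbb F_q$. Any $D$ entries of a uniformly random codeword are independent and uniform.

Draw $y$ uniformly, and then an array $a\in\mathbb F_q^{2L\times q}$ with independent rows.

- If $y=-1$, all entries are independent and uniform.
- If $y=+1$, the first $L$ rows are uniform codewords, and the other entries are independent and uniform.

The network sees only the histogram of each column:

$$x_{i,\alpha}=\frac{\#\{l:\ a_{l,i}=\alpha\}}{\sqrt{Lq}},\qquad(i,\alpha)\in\mathbb F_q^2.$$

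Thus a positive example is a picture of $L$ polynomial curves overlaid with random points. The picture does not say which point belongs to which curve.

### 4.2 A small robust network

**Proposition 4 (Target network).** *For large $q$, there is a network $f$ as in Theorem 2(i) with $|f|\le1/3$.*

*Proof idea.* Sum a thresholded agreement score over all codewords. At any input only $O(L)$ terms are active, and their gradients are nearly orthogonal. A list-decoding circuit finds these terms, and an exact penalty turns the circuit into a ReLU network (App. B.2).

## 5 AN ERROR THAT BLOCKS CAN BARELY INCREASE

A function of an array has *degree at most $d$* if it is a sum of functions of at most $d$ entries each. It is *symmetric* if permuting the entries within any one column leaves it unchanged.

Obtain $a'$ from $a$ by resampling each entry uniformly and independently with probability $t$. Let $\mathcal Q$ be the space of symmetric functions of $a'$ of degree at most $d$. Let $\mathsf Q$ be the orthogonal projection onto $\mathcal Q$ under the joint law of $(y,a,a')$, applied coordinatewise to vectors. For a hidden state $h=h(x)$, define

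$$e(h)=\|h-\mathsf Qh\|.$$

The input is easy to predict from $a'$, so $e(x)\le2\sqrt t$. The label is orthogonal to $\mathcal Q$, so a large mean margin requires a large value of $e$ at the output. Between the two, a single neuron applied to a predictor recovers almost none of the residual.

**Proposition 5 (Near-orthogonality).** *There is $\eta=n^{-\Omega(\log n)}$ such that, for every scalar function $u$ of $x$, every $p\in\mathcal Q$ and every 1-Lipschitz $\psi:\mathbb R\to\mathbb R$,*

$$\big|\mathbb E[(u-\mathsf Qu)\,\psi(p)]\big|\le\eta\,\operatorname{sd}(u)\operatorname{sd}(p).$$

**Proposition 6 (One block).** *If $G$ is a 1-Lipschitz block and $h$ is a function of $x$, then*

$$e(G(h))^2\le e(h)^2+\pi\eta\,\kappa(G)\operatorname{sd}(h)^2.$$

*Proof idea.* Nonexpansiveness makes $G(\mathsf Qh)$ a good predictor of $G(h)$. This predictor has only one hidden layer on top of $\mathcal Q$, so by Proposition 5 some element of $\mathcal Q$ does almost as well (App. C.2).

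Proposition 5 rests on the next theorem. A random row is *$D$-wise independent with marginal $\omega$* if any at most $D$ of its entries are independent with law $\omega$.

**Theorem 7 (Superposed rows are pseudorandom).** *Take the parameters (3), with $q$ large. Let $\omega$ be a law on a finite alphabet whose probabilities are all at least $q^{-3}$. Consider $2L\times q$ arrays with independent rows. Under $\mathbb E_-$, all entries are independent with law $\omega$. Under $\mathbb E_+$, the first $L$ rows are instead only $D$-wise independent with marginal $\omega$.*

*There is $\zeta=n^{-\Omega(\log n)}$, depending only on $n$ and $\tau$, such that*

$$\big|(\mathbb E_+-\mathbb E_-)[\psi_1(p_1)\psi_2(p_2)]\big|\le\zeta\,\|p_1\|\,\|p_2\|$$

*whenever $p_1,p_2$ are real, symmetric and of degree at most $d$, and $\psi_1,\psi_2$ are 1-Lipschitz and vanish at zero.*

*Proof idea.* Replace one row at a time. By symmetry, $p_1$ and $p_2$ have degree $O(\log n)$ on any small set of rows, up to a tiny error. Fourier expansion then reduces the claim to phases $\exp(\mathrm ip)$ of logarithmic degree, which we treat by induction on the degree (App. D).

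## 6 EQUILIBRIUM MODELS

Consider $z=\phi(\sigma)$, $\sigma=Wz+Ux+b$, with scalar output $F=Vz+b'$ and activation slopes in $[0,1]$. Assume that a fixed point exists at each data point, and choose one. A symmetric multiplier $\Pi$ is *valid* if its quadratic form is nonnegative on all pairs $(\phi(\sigma)-\phi(\tilde\sigma),\sigma-\tilde\sigma)$. It is *concave* if its leading block satisfies $\Pi_{11}\preceq0$. A *static certificate* of gain $\gamma>0$ is the inequality

$$|Vu|^2-\gamma^2|v|^2+\begin{bmatrix}u\\Wu+Uv\end{bmatrix}^{\!\top}\Pi\begin{bmatrix}u\\Wu+Uv\end{bmatrix}\le0\qquad\text{for all }u,v.\tag{4}$$

Every level of the static hierarchy of Anonymous (2027), including the full block, uses valid concave multipliers. Feedforward networks are a special case, and $\Pi$ may then couple different layers.

**Theorem 8 (Static certificates of bounded magnitude).** *On the task of Theorem 2, suppose that (4) holds with a valid concave multiplier satisfying*

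$$\|\Pi\|_2\operatorname{sd}(\sigma)^2/\gamma^2\le n^{c\log n}.$$

*Then $\mathbb E[yF(x)]\le3\gamma n^{-\tau}$, whatever the number of neurons.*

## 7 CONCLUSION AND LIMITATIONS

**Consequences for certificate design.** Better multipliers and better slope models both aim at the exact constant of a layer. Reaching that constant still leaves a polynomial worst-case loss at every polynomial network size.

It matters that (1) is required at all hidden states. If it is required only at reachable ones, the obstruction disappears. To see this, carry the input along and use the states $(x,\delta x_\ell)$. On reachable pairs, each hidden layer then has constant $1+O(\delta^2)$, and the output layer has constant at most $\gamma_{\rm true}$. To escape Theorem 2, a certificate must therefore leave our model, for instance by using reachable sets, non-quadratic storage, or several layers at once.

**Limitations and future work.** The task is synthetic, and we make no claim about natural data. The size bound is quasi-polynomial; we do not prove an exponential bound or claim that $1/8$ is optimal. Blocks with two or more hidden layers, input-specific certificates, and the slope-box gain of a whole network are not covered. We do not know whether the magnitude condition in Theorem 8 is necessary.

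## AI USE AND REPRODUCIBILITY STATEMENT

This paper was produced by an AI model. It reports no experiments, and its proofs have not been machine-checked.

## A GUIDE TO THE PROOFS

Table 2: Dependencies between the results.

| result | proved in | uses |
|---|---|---|
| Lemma 1 | B.1 | – |
| Proposition 4 | B.2 | list decoding |
| Proposition 5 | C.1 | Theorem 7 |
| Proposition 6 | C.2 | Proposition 5 |
| Theorem 2, Corollary 3 | C.3 | Lemma 1; Propositions 4, 6 |
| Theorem 8 | C.4 | Proposition 5 |
| Lemma 9 (phases) | D.1 | orthogonal decomposition |
| Theorem 7 | D.2 | Lemma 9 |

Throughout, $q$ is large in terms of $\tau$. In particular $64LD\le q$, $td\ge q^\varepsilon$ and $t^2\ge1/q$. We use three standard facts.

**List decoding** (Guruswami & Sudan, 1999). Suppose we are given $m$ distinct points of $\mathbb F_q^2$, whose first coordinates may repeat, and an integer $k>\sqrt{Dm}$. Then all polynomials of degree at most $D$ passing through at least $k$ of the points can be listed in deterministic time polynomial in $m$ and $q$.

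**Orthogonal decomposition** (O'Donnell, 2014, Ch. 8). Let the entries of an array be independent with law $\omega$, and let $\mathsf E_i$ average over entry $i$. Every function decomposes over sets $U$ of entries as

$$g=\sum_Ug_U,\qquad g_U=\prod_{i\in U}(1-\mathsf E_i)\prod_{i\notin U}\mathsf E_i\,g.$$

The components are orthogonal, and $g_U$ depends only on the entries in $U$. The degree is at most $d$ exactly when $g_U=0$ for all $|U|>d$. Averaging over resampling at rate $t$ multiplies $g_U$ by $(1-t)^{|U|}$. If $g$ is symmetric, permutations within columns permute its components, so $\|g_U\|$ is constant on their orbits.

**Matching moments.** Suppose that any $2d$ entries of a random array are independent with law $\omega$. Then a product of two functions of degree at most $d$ has the same expectation as under full independence. In particular, the norm of such a function is the same under every law used below.

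## B PROOFS OF THE CONSTRUCTIONS

### B.1 Nonlinear size

*Proof of Lemma 1. (i).* Remove neurons with constant input. Merge neurons that switch on the same hyperplane, using positive homogeneity and $(-s)_+=s_+-s$. The remaining hyperplanes are distinct.

Let $B_j$ and $C_j$ be the outgoing and incoming weight vectors of neuron $j$. At a generic point of its hyperplane, the Jacobian jumps by $B_jC_j^\top$. Both adjacent Jacobians have norm at most one, so $|B_j||C_j|\le2$. Write $s_+=(s+|s|)/2$ and move the linear part into $A$. This gives $\kappa\le\frac12\sum_j|B_j||C_j|\le m$.

*(ii).* Put $J_\ell=P_\ell^{1/2}/\gamma$, so that $J_0=I$. With $\dagger$ denoting the pseudoinverse, set

$$G_{\ell+1}(h)=J_{\ell+1}\phi_\ell(W_\ell J_\ell^\dagger h+b_\ell).$$

By (1) this map is 1-Lipschitz. The points $x_\ell$ and $J_\ell^\dagger J_\ell x_\ell$ have $P_\ell$-distance zero, so (1) also gives $G_{\ell+1}(J_\ell x_\ell)=J_{\ell+1}x_{\ell+1}$. Since $W_H^\top W_H\preceq\gamma^2J_H^2$, the affine map $h\mapsto(W_HJ_H^\dagger h+b_H)/\gamma$ is 1-Lipschitz and sends $J_Hx_H$ to $F(x)/\gamma$. Now apply (i) to each block.

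*(iii).* Use the same blocks. Let $K_0$ and $R$ be the diagonal matrices of midpoints and half-widths of the slope intervals. Then $\phi_\ell(\sigma+b_\ell)=K_0\sigma+R\psi(\sigma)+\text{const}$, with 1-Lipschitz $\psi_j$. The block therefore has

$$C=W_\ell J_\ell^\dagger,\qquad B=J_{\ell+1}R,\qquad A=J_{\ell+1}K_0C.$$

Condition (2) gives $\|A\pm BSC\|_2\le1$ for every diagonal sign matrix $S$. Hence $\|BSC\|_2\le1$. □

### B.2 The target network

*Proof of Proposition 4. Step 1 (sparsify).* Let $\rho=\sqrt{Lq}$. For $x\in\mathbb R^n$ put $z=\rho x$, and let $\theta_i$ be the mean of the $4L$ largest entries of $(z_{i,\alpha})_\alpha$. Define

$$u_{i,\alpha}=\min\{1,\,2(z_{i,\alpha}-\theta_i)_+\}.$$

Only those $4L$ entries can be nonzero in column $i$, so $|u|^2\le4Lq$.

The map $z\mapsto u$ is continuous and piecewise linear. On each piece, its Jacobian in a column restricts to $4L$ entries, centers them, keeps some of them, and multiplies by two. The map is therefore 2-Lipschitz. On data points $\theta_i=1/2$, and $u$ is the indicator of the occupied cells.

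*Step 2 (the function and its gain).* For a codeword $w$, let $\mathbf 1_w\in\{0,1\}^n$ indicate its graph. Set

$$g(u)=\sum_w\big(\langle u,\mathbf 1_w\rangle-3q/4\big)_+,\qquad f(x)=\frac{g(u)}{6\rho^2}-\frac1{48}.$$

Suppose that $k$ terms are positive, and let $v$ be the sum of their vectors $\mathbf 1_w$. Distinct codewords agree in fewer than $D$ places, so $|v|^2\le kq+k^2D$. By Cauchy–Schwarz,

$$(3kq/4)^2\le\langle u,v\rangle^2\le4Lq\,(kq+k^2D).$$

Since $64LD\le q$, this forces $k\le8L$, and then $|v|^2\le9Lq$. On each linear piece, the gradient of $x\mapsto g(u)$ thus has norm at most $3\rho\cdot2\cdot\rho$. Hence $f$ is 1-Lipschitz. Also $0\le g\le8L\cdot q/4$, which gives $|f|\le1/3$.

*Step 3 (margin).* If $y=+1$, the $L$ planted codewords are distinct except with probability at most $L^2q^{-D}\le1/n$. Each then contributes $q/4$ to $g$, so $f\ge1/48$.

If $y=-1$, a fixed codeword meets an occupied cell in each column independently, with probability at most $2L/q$. A union bound gives

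$$\Pr[g>0\mid y=-1]\le q^D\,2^q\,(2q^{-1/2})^{3q/4}\le1/n.$$

When $g=0$ we have $f=-1/48$.

*Step 4 (a Boolean decoder).* Since $\sqrt{D\cdot4Lq}\le q/4$, list decoding gives a polynomial-size circuit of AND and NOT gates with two properties.

- On every $s\in\{0,1\}^n$ it outputs $N=n^{O(1)}$ vectors $o^1(s),\dots,o^N(s)$. The nonzero ones are indicators of distinct codewords.
- If $s$ has at most $4L$ ones per column, the list contains every $w$ with $\langle s,\mathbf 1_w\rangle\ge q/2$.

Replace AND by $\min$ and NOT by $s\mapsto1-s$. Every output coordinate becomes 1-Lipschitz on $[0,1]^n$ in the maximum norm. Define

$$\Gamma(u,s)=\sum_{m=1}^N\Big(\sum_{i,\alpha}\min\{u_{i,\alpha},o^m_{i,\alpha}(s)\}-\frac{3q}4\Big)_+-nN\max_{i,\alpha}\min\{s_{i,\alpha},1-s_{i,\alpha}\}.$$

For Boolean $s$, this is a partial sum of $g(u)$. For other $s\in[0,1]^n$, rounding $s$ changes the first term by at most the penalty. Hence $\Gamma(u,s)\le g(u)$ throughout $[0,1]^n$.

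*Step 5 (exact evaluation).* Let $\Delta=1/(2n+2)$. For $0\le k\le n$, define $s^k=\min\{1,(u-k\Delta)_+/\Delta\}$ coordinatewise. One of the $n+1$ intervals $(k\Delta,(k+1)\Delta)$ contains no coordinate of $u$. For that $k$, the vector $s^k$ is Boolean, has at most $4L$ ones per column, and equals one wherever $u\ge1/2$.

If $\langle u,\mathbf 1_w\rangle>3q/4$, then $u>1/2$ at more than $q/2$ points of the graph of $w$. So every positive term of $g$ is listed, and

$$g(u)=\max_{0\le k\le n}\Gamma(u,s^k).$$

This formula, together with sorting networks for the $\theta_i$, uses polynomially many affine maps, minima and maxima. It is therefore a ReLU network of polynomial size. □

## C PROOFS OF THE LOWER BOUNDS

Here $\mathbb E_\pm$ denotes expectation given $y=\pm1$.

### C.1 Near-orthogonality

*Proof of Proposition 5. Step 1 (remove the low-degree part).* The space $\mathcal Q$ contains the constants. After shifting $u$, $p$, and the argument and value of $\psi$, we may assume $\mathbb Eu=\mathbb Ep=0$ and $\psi(0)=0$.

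Decompose $\psi(p)$ under the uniform law. Let $\tilde p$ be the sum of its components with $|U|\le d$, and put $g=\psi(p)-\tilde p$. Under that law both $\tilde p$ and $g$ have norm at most $\|p\|$. Since $\tilde p(a')\in\mathcal Q$,

$$\mathbb E[(u-\mathsf Qu)\psi(p)]=\mathbb E[u\,g(a')]-\mathbb E[(\mathsf Qu)\,g(a')].\tag{5}$$

*Step 2 (two noisy copies).* Let $a''$ be a second noisy copy, conditionally independent of $a'$ given $a$. View $(a',a'')$ as one array over the alphabet $\mathbb F_q^2$. Each letter has probability at least $t^2/q^2\ge q^{-3}$. The noise acts independently on entries, so the two conditional laws of this array satisfy the hypotheses of Theorem 7. A symmetric function of $a'$ or of $a''$ is a symmetric function of the paired array, of no larger degree.

*Step 3 (the second term).* By orthogonality, $\mathbb E_-[(\mathsf Qu)g(a')]=0$. Passing to $\mathbb E_+$ leaves the contribution of $\tilde p$ unchanged. By Theorem 7 it changes the contribution of $\psi(p)$ by at most $\zeta\|\mathsf Qu\|\|p\|$. So the second term of (5) is at most $\zeta\|u\|\|p\|$ in absolute value.

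*Step 4 (the first term).* Conditioning on $a$ and applying Cauchy–Schwarz gives

$$|\mathbb E[u\,g(a')]|^2\le\|u\|^2\,\mathbb E[g(a')g(a'')].$$

All components of $g$ have $|U|>d$, so $\mathbb E_-[g(a')g(a'')]\le\exp(-2td)\|p\|^2$. The product $g(a')g(a'')$ expands into four terms covered by Theorem 7. Passing to $\mathbb E_+$ therefore adds at most $4\zeta\|p\|^2$.

The claim follows with $\eta=\zeta+(\exp(-2td)+4\zeta)^{1/2}$, because $td\ge q^\varepsilon$. □

### C.2 One block

*Proof of Proposition 6. Step 1 (use nonexpansiveness).* Put $h^+=G(h)$, $p=\mathsf Qh$ and $R=h^+-\mathsf Qh^+$. Since $R$ is orthogonal to $\mathcal Q$,

$$e(h^+)^2=\mathbb E\langle R,G(h)-G(p)\rangle+\mathbb E\langle R,G(p)\rangle\le e(h^+)e(h)+\mathbb E\langle R,G(p)\rangle.$$

*Step 2 (use the single hidden layer).* The affine part of $G(p)$ is orthogonal to $R$. Let $B_j$ be the columns of $B$ and $C_j$ the rows of $C$. Proposition 5, applied with $u=\langle B_j,h^+\rangle$, gives

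$$\mathbb E\langle R,G(p)\rangle=\sum_j\mathbb E\big[\langle B_j,R\rangle\,\psi_j(\langle C_j,p\rangle)\big]\le\eta\sum_j\operatorname{sd}\langle B_j,h^+\rangle\,\operatorname{sd}\langle C_j,p\rangle.$$

*Step 3 (remove the width).* We use a Gaussian argument familiar from the matrix cube theorem (Ben-Tal & Nemirovski, 2002). Let $\xi,\xi'$ be independent centered Gaussian vectors with the covariances of $h^+$ and $p$. The last sum equals

$$\frac\pi2\,\mathbb E\sum_j|\langle B_j,\xi\rangle\langle C_j,\xi'\rangle|=\frac\pi2\,\mathbb E\max_S\xi^\top BSC\xi'\le\frac\pi2\,\kappa(G)\operatorname{sd}(h^+)\operatorname{sd}(p).$$

Both standard deviations are at most $\operatorname{sd}(h)$. Insert this into Step 1 and use $2e(h^+)e(h)\le e(h^+)^2+e(h)^2$. □

### C.3 The separation

*Proof of Theorem 2.* Part (i) is Proposition 4. Since $\eta=n^{-\Omega(\log n)}$, we can fix $c>0$ such that $\eta\,(n^{c\log n}+1)\le t/2$ for large $n$.

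*Step 1 (the input).* In either class, the $2L$ entries of a column are independent and uniform. Hence $\operatorname{sd}(x)^2\le2$ and $|\mathbb Ex|^2=4L/q\le1$. Each coordinate of $x$ is at most $2\sqrt{L/q}\le1$.

Let $x'$ be the histogram vector of $a'$. Its coordinates lie in $\mathcal Q$. Each column of $\sqrt{Lq}\,(x-x')$ is a sum of $2L$ independent centered vectors, each with second moment at most $2t$. Thus

$$e(x)^2\le\|x-x'\|^2\le4t.\tag{6}$$

*Step 2 (the output).* By matching moments, $y$ is orthogonal to $\mathcal Q$. So every scalar function $u$ of $x$ satisfies

$$\mathbb E[yu]=\mathbb E[y(u-\mathsf Qu)]\le e(u).\tag{7}$$

*Step 3 (chain the blocks).* Let $u$ be a certified chain of gain one and nonlinear size at most $n^{c\log n}+1$. All its hidden states have $\operatorname{sd}^2\le2$. Proposition 6 and (6) give $e(u)^2\le(4+\pi)t$. By (7),

$$\mathbb E[yu]\le3\sqrt t=3n^{-\tau}.$$

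Taking $u=F/\gamma$ proves the first bound. For the second, let $u$ be $F/\gamma$ clipped to $[-r,r]$. Clipping is one more block with $\kappa\le1$, and $\mathbb E[yu]\ge r\,(2\Pr[yF\ge\gamma r]-1)$. □

*Proof of Corollary 3.* Proposition 4 gives $\mathbb E[yf]\ge1/48-1/n$. Hence $\mathbb E[yF]\ge1/100$ for large $n$. By Lemma 1 and Theorem 2(ii), every certificate of the stated kind has $3\gamma n^{-\tau}\ge1/100$. □

### C.4 Equilibrium models

*Proof of Theorem 8.* Write $R_h=h-\mathsf Qh$ for residuals. Put $R=(R_z,R_\sigma)$, $p=\mathsf Q\sigma$ and $\delta=\mathsf Qz-\phi(p)$. Then

$$(\phi(\sigma)-\phi(p),\ \sigma-p)=R+(\delta,0).$$

With $u=\Pi_{11}z+\Pi_{12}\sigma$, validity and concavity give

$$0\le\mathbb E[R^\top\Pi R]+2\,\mathbb E\langle\delta,R_u\rangle.$$

The term $\mathsf Qz$ in $\delta$ is orthogonal to $R_u$. Proposition 5 and Cauchy–Schwarz therefore give

$$|\mathbb E\langle\delta,R_u\rangle|\le\eta\operatorname{sd}(p)\operatorname{sd}(u)\le\sqrt2\,\eta\,\|\Pi\|_2\operatorname{sd}(\sigma)^2,$$

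where we used that $\operatorname{sd}(p)$ and $\operatorname{sd}(z)$ are at most $\operatorname{sd}(\sigma)$.

By linearity, $R_\sigma=WR_z+UR_x$ and $R_F=VR_z$. Evaluate (4) at $(R_z,R_x)$ and take expectations. With (6) and the choice of $c$ in App. C.3,

$$e(F)^2\le\gamma^2e(x)^2+3\eta\|\Pi\|_2\operatorname{sd}(\sigma)^2\le6\gamma^2t.$$

Inequality (7) completes the proof. □

## D PROOFS OF THE PSEUDORANDOMNESS RESULTS

### D.1 Symmetric polynomial phases

**Lemma 9 (Phases).** *Let $N,M,s,k\ge1$ and $j\ge0$ be integers with $M^s\ge2N$, and let $D\ge(15s)^jk$. Consider arrays with $1+jM$ independent rows and at most $N$ columns. Under $\mathbb E_-$, all entries are independent with a law $\omega$ on a finite alphabet. Under $\mathbb E_+$, the first row is instead only $D$-wise independent with marginal $\omega$. Then every real symmetric $p$ of degree at most $j$ satisfies*

$$|(\mathbb E_+-\mathbb E_-)\exp(\mathrm ip)|\le(2N)^{-k}.$$

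No bound on the size of $p$ is needed.

*Proof.* We use induction on $j$, for all $k$ and $D$ at once. For $j=0$ the phase is constant. For $j\ge1$, call the first row $v$, the next $M$ rows $Z$, and the remaining rows $Y$. Put

$$\Psi(v,Y)=\mathbb E_Z\exp(\mathrm ip),\qquad r=s(2k+1),\qquad k'=2r+2k+1.$$

Then $2r\le6sk$ and $k'\le9sk$, so $D-2r\ge(15s)^{j-1}k'$.

*Step 1 (expand in the first row).* Let $\mathsf E_i$ average over $v_i$ with law $\omega$. Expand the identity operator as $\prod_i(\mathsf E_i+(1-\mathsf E_i))$. Group the terms with at least $r$ factors $1-\mathsf E_i$ according to the first $r$ such indices. This gives $\Psi=\Psi_{\rm low}+\sum_mR_m$, where

$$R_m=\sum_{|S|=r,\ \max S=m}\ \prod_{i\in S}(1-\mathsf E_i)\prod_{i\le m,\ i\notin S}\mathsf E_i\ \Psi.$$

Each term of $\Psi_{\rm low}$ involves fewer than $r$ entries of $v$, so it has the same mean under both laws. Also $\mathbb E_-R_m=0$. By Cauchy–Schwarz,

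$$|(\mathbb E_+-\mathbb E_-)\exp(\mathrm ip)|^2\le N\sum_m\mathbb E_+|R_m|^2.\tag{8}$$

*Step 2 (the remainder under full independence).* The sum $\sum_m\mathbb E_-|R_m|^2$ is the total squared norm of those components of $\exp(\mathrm ip)$ whose set $U$ avoids $Z$ and contains at least $r$ entries of $v$.

Given such a $U$, move each of its entries in $v$ to any row of $Z$, within the same column. This produces at least $M^r$ sets, and by symmetry their components all have the same norm as that of $U$. Each resulting set determines $U$. Since $\exp(\mathrm ip)$ has norm one,

$$\sum_m\mathbb E_-|R_m|^2\le M^{-r}\le(2N)^{-2k-1}.\tag{9}$$

*Step 3 (squaring lowers the degree).* Multiplying out the factors $1-\mathsf E_i$ writes $R_m$ as a signed sum of $2^r\binom{m-1}{r-1}$ terms

$$\Psi_I=\prod_{i\le m,\ i\notin I}\mathsf E_i\,\Psi,\qquad I\subseteq\{1,\dots,m\},\quad|I|\le r.$$

A product $\Psi_I\overline{\Psi_{I'}}$ is an average, over independent auxiliary variables, of $\exp(\mathrm i(p(b)-p(b')))$ for two arrays $b,b'$. These arrays share the subarray $X$ formed by the rows $v,Y$ in the columns after $m$. Their other entries are determined by the auxiliary variables, the first $m$ columns of $Y$, and the entries $v_{I\cup I'}$.

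Condition on those variables. Their joint law is the same under $\mathbb E_+$ and $\mathbb E_-$, since $|I\cup I'|\le2r\le D$. Under $\mathbb E_+$, the first row of $X$ remains $(D-2r)$-wise independent with marginal $\omega$. The other entries of $X$ keep their product law.

The difference $p(b)-p(b')$ is a symmetric function of $X$. Its degree is at most $j-1$: a term of $p$ that involves $j$ entries of $X$ involves nothing else, and so it cancels. The array $X$ has $1+(j-1)M$ rows, so the induction hypothesis with $k'$ gives

$$\big|(\mathbb E_+-\mathbb E_-)\big[\Psi_I\overline{\Psi_{I'}}\big]\big|\le(2N)^{-k'}.$$

*Step 4 (collect).* The total number of these products is at most $\big(2^r\binom Nr\big)^2\le(2N)^{2r}$. Together with (9),

$$\sum_m\mathbb E_+|R_m|^2\le(2N)^{-2k-1}+(2N)^{2r-k'}=2\,(2N)^{-2k-1}.$$

Substituting into (8) proves the lemma. □

### D.2 Superposed rows

*Proof of Theorem 7.* Set

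$$M=\lceil q^\varepsilon\rceil,\qquad s=\lceil2/\varepsilon\rceil,\qquad j=\Big\lfloor\frac{\log q}{10\log(15s)}\Big\rfloor,\qquad w=1+jM.$$

Then $j=\Theta(\log n)$. For large $q$,

$$M^s\ge2q,\qquad w\le L,\qquad\frac{dw}{2L}\le q^{-\varepsilon},\qquad D\ge q^{1/8}\ge6j\,(15s)^j.\tag{10}$$

*Step 1 (one row at a time).* For $0\le l\le L$, let $\mathbb E_l$ give the first $l$ rows their law under $\mathbb E_+$, and give all other entries the product law. Thus $\mathbb E_0=\mathbb E_-$ and $\mathbb E_L=\mathbb E_+$. Matching moments applies to each of these laws.

Fix $l\ge1$. Let the *window* consist of row $l$ and $jM$ of the last $L$ rows. Under both $\mathbb E_{l-1}$ and $\mathbb E_l$, the rows outside the window are independent of it, and they have the same law in the two cases.

*Step 2 (low degree on the window).* For $\nu=1,2$, let $f_\nu$ be the sum of the components of $p_\nu$ whose set has at most $j$ entries in the window. Then $\|f_\nu\|\le\|p_\nu\|$.

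Apply independent uniform permutations within the columns. Any given $j+1$ entries all land in the window with probability at most $(w/2L)^{j+1}$. Component norms are constant on orbits, so a union bound gives

$$\|p_\nu-f_\nu\|^2\le\binom d{j+1}\Big(\frac w{2L}\Big)^{j+1}\|p_\nu\|^2\le q^{-\varepsilon j}\|p_\nu\|^2.$$

These norms are the same under $\mathbb E_{l-1}$ and $\mathbb E_l$. The functions $\psi_\nu$ are 1-Lipschitz and vanish at zero. Hence, under either law,

$$\mathbb E\,\big|\psi_1(p_1)\psi_2(p_2)-\psi_1(f_1)\psi_2(f_2)\big|\le2q^{-\varepsilon j/2}\|p_1\|\|p_2\|.\tag{11}$$

*Step 3 (bound the range).* Fix the rows outside the window. Then $f_\nu$ is a symmetric function of the window, of degree at most $j$. Let $\sigma_\nu$ be its norm under the product law on the window.

It has at most $(wq+1)^j\le q^{2j}$ components. Each component is bounded pointwise by $q^{3j/2}$ times its norm, because every letter has probability at least $q^{-3}$. By Cauchy–Schwarz,

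$$|f_\nu|\le T_\nu:=q^{5j/2}\sigma_\nu\qquad\text{everywhere}.$$

If some $T_\nu=0$, then $\psi_1(f_1)\psi_2(f_2)$ vanishes on the window. So assume that both are positive.

*Step 4 (pass to phases).* Extend $\psi_\nu$ from $[-T_\nu,T_\nu]$, by reflection, to a 1-Lipschitz function of period $4T_\nu$. Its constant Fourier coefficient has modulus at most $T_\nu$. Parseval's identity for the derivative and Cauchy–Schwarz bound the sum of the moduli of the other coefficients by $2T_\nu/\sqrt3$. The total is at most $3T_\nu$.

Thus $\psi_1(f_1)\psi_2(f_2)$ is an absolutely convergent combination of phases $\exp(\mathrm i(\xi_1f_1+\xi_2f_2))$, whose coefficients have total modulus at most $9T_1T_2$. By (10), Lemma 9 applies to each phase with $N=q$ and $k=6j$. The two conditional expectations therefore differ by at most

$$9q^{5j}\sigma_1\sigma_2\,(2q)^{-6j}\le9q^{-j}\sigma_1\sigma_2.$$

*Step 5 (sum).* Averaging over the outside rows gives $\mathbb E[\sigma_1\sigma_2]\le\|f_1\|\|f_2\|\le\|p_1\|\|p_2\|$. Add the error (11) once for each of the two laws, and sum over $l$. This proves the theorem with

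$$\zeta=L\big(4q^{-\varepsilon j/2}+9q^{-j}\big)=n^{-\Omega(\log n)}.\qquad□$$
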